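# ABSOLUTE NORMS VERSUS GENERAL NORMS IN ROBUST COUNTERPARTS: EXACT REPRESENTATION AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averbakh and Zhao derived explicit robust counterparts for uncertainty sets given by arbitrary norms, removing the assumption of Bertsimas and Sim that the norms are absolute. We measure the cost of restoring that assumption, for a linear constraint whose $n$ coefficients vary in a centrally symmetric convex body. Every such body is exactly a linear image of the unit ball of an absolute norm in dimension $N\le 7^n$. For $N\ge n$, the best approximation factor that such images guarantee is of order $\max\{1,\sqrt{n/\log(2N/n)}\}$. Our main lower bound also allows auxiliary variables and homogeneous linear equations, and hence intersections of such images. For all $N\ge n\ge3$, some body forces a factor of at least $\sqrt n/(220\log N)$, however complicated the absolute norms are. In this wider model, dimension $\exp(O((n\log n)^{2/3}))$ suffices for every fixed factor greater than one. The gap between the exponents $1/2$ and $2/3$ remains open.

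**Key words.** Robust optimization, absolute norms, unconditional convex bodies, extended formulations, lower bounds

**AMS subject classifications.** 90C17, 90C25, 52A27, 46B07.

## 1. Introduction

When the coefficients of a constraint are uncertain, robust optimization asks for a decision that is feasible for all coefficients in a prescribed set. The approach is useful when this requirement can be written as a finite system of a familiar kind. Whether it can depends on how the set is described.

The most common description is a linear image of a norm ball. Ellipsoids were studied by Ben-Tal and Nemirovski [8], and invertible images of general norm balls by Bertsimas, Pachamanova and Sim [9]. Bertsimas and Sim [10] allowed any number of perturbation directions, but required the norm to be *absolute*, that is, unchanged when coordinates change sign. Averbakh and Zhao [3] used conjugate functions to treat general convex uncertainty sets; see [7] for later developments. Their Theorem 6.7(i) is the linear programming result of [10] without the absolute norm assumption, and their Corollary 5.5 handles intersections of norm balls by means of auxiliary variables.

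Since the number of directions in [10] is arbitrary, it is not clear how much generality has been gained. A set given by a general norm might have a second description, with more directions, by an absolute norm. If that description were always short, the formulas of [3] could be improved so as to involve absolute norms only.

In this paper we study how far such an improvement can go. Let $n$ be the dimension of a centrally symmetric uncertainty set, and let $N\ge n$ be the total dimension of the absolute norms used. We first show that $N=7^n$ always suffices for an *exact* description. Thus the row-wise norm models of [3] and [10] describe the same sets. Without auxiliary variables, the worst-case approximation factor is of order

$$\max\left\{1,\sqrt{n/\log(2N/n)}\right\},$$

so exponential size is necessary even for a constant factor.

Our main result allows any number of auxiliary variables, subject to homogeneous linear equations. The worst-case factor is then still at least $\sqrt n/(220\log N)$. Hence absolute norms of polynomial dimension improve on the guarantee $\sqrt n$ of a single ellipsoid by at most a logarithmic factor, and a fixed factor can require $N=\exp(\Omega(\sqrt n))$. A complementary upper bound shows that, for fixed factors greater than one, this cannot be raised to $\exp(\Omega(n))$.

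The closest earlier lower bounds concern a fixed model body. Litvak, Rudelson and Tomczak-Jaegermann [20] proved that approximation by projections of sections of a simplex requires exponential dimension. Andoni et al. [2] excluded a universal norm of subexponential dimension. Explicit exponential bounds for linear and semidefinite formulations are given in [23]. These results do not apply when the absolute norm may be chosen to suit the uncertainty set. Nor can one simply count the candidates: Rudelson [27] showed that there are doubly exponentially many well-separated absolute norms, as there are general norms.

A classical invariant that does apply is the $K$-convexity constant. Pisier's estimate for absolute norms [24] and Bourgain's example [11] give a lower bound of order $\log n/\sqrt{\log N}$ on the factor, which forces only quasi-polynomial size. Our proof uses Beckner's inequality [6] to replace the unknown norm by a box on most sign vectors, and counts only after this replacement.

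Section 2 defines the reformulations and characterizes them by a factorization. Section 3 gives the exact representation. Sections 4 and 5 treat reformulations without and with auxiliary variables. Section 6 considers two special families of uncertainty sets, and Section 7 concludes.

## 2. A class of reformulations with absolute norms

A *body* is a compact convex set $K\subset R^n$ with nonempty interior and $K=-K$. Its support function is $\psi_K(\chi)=\max_{u\in K}u^T\chi$, and its polar is $K^\circ=\{\chi:\psi_K(\chi)\le1\}$. We write $B$ for the Euclidean unit ball. We say that $K$ has *Euclidean distance at most $d$* if some invertible linear image of $K$ lies between $B$ and $dB$. By John's theorem, $d=\sqrt n$ is always possible.

Throughout, $N\ge n\ge3$, logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. Absolute values and inequalities for vectors are taken coordinatewise.

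The robust constraint $(\bar a+u)^T\chi\le b$ for all $u\in K$ is equivalent to

$$(2.1)\qquad \bar a^T\chi+\psi_K(\chi)\le b .$$

If $K$ is the unit ball of a norm, then $\psi_K$ is the dual norm, and (2.1) is the formula of [3, Theorems 6.2 and 6.7]. We let $\chi$ range over $R^n$, as it does for a linear constraint with free variables.

A norm $\|\cdot\|$ on $R^N$ is absolute if $\|y\|=\|\,|y|\,\|$ for all $y$. For such a norm, $|y|\le|y'|$ implies $\|y\|\le\|y'\|$, and the dual norm $\|\cdot\|_*$ is also absolute [5]. In particular,

$$(2.2)\qquad |z|^T|y|\le\|z\|_*\|y\|.$$

**DEFINITION 2.1.** *An absolute reformulation of size $N$ is a function*

$$(2.3)\qquad \varphi(\chi)=\min_v\|P\chi+Qv\|,$$

*where $\|\cdot\|$ is an absolute norm on $R^N$ and $P,Q$ are real matrices with $N$ rows. It is direct if $Q=0$. It has factor $\alpha$ for $K$ if $\psi_K\le\varphi\le\alpha\psi_K$, and it is exact if $\alpha=1$.*

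By duality, $\varphi$ is the support function of

$$(2.4)\qquad K_\varphi=\{P^Tz:\ Q^Tz=0,\ \|z\|_*\le1\}.$$

Thus factor $\alpha$ means $K\subseteq K_\varphi\subseteq\alpha K$. Direct reformulations correspond to the uncertainty sets of [10] with $N$ directions.

The general form (2.3) includes every expression

$$\min_v\ \sum_j\Delta_j\|P_j\chi+Q_jv\|^{(j)}$$

with absolute norms $\|\cdot\|^{(j)}$ and weights $\Delta_j>0$. Its size is the sum of the dimensions of these norms. Homogeneous linear equations on $(\chi,v)$ that are solvable for every $\chi$ can be eliminated. Hence (2.3) covers the formula of [3, Corollary 5.5] whenever its norms are absolute.

Let $\alpha(K,N)$ be the infimum of the factors attainable with size $N$, and let $\alpha_0(K,N)$ be the corresponding infimum for direct reformulations. Both are invariant under invertible linear maps of $K$. Both are nonincreasing in $N$, since zero rows may be added.

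*Remark 2.1.* (i) No restriction is placed on the cost of evaluating the norm in (2.3). This strengthens our lower bounds. It also means that our upper bounds are representation results, not algorithms.

(ii) The lower bounds extend to nonnegative variables. Write $\chi=x^+-x^-$, and suppose that $\varphi(x^+,x^-)$ has the form (2.3) and lies between $\psi_K(\chi)$ and $\alpha\psi_K(\chi)$ for $x^\pm\ge0$. The seminorm $\varphi$ vanishes on the all-ones vector, so it is invariant under translation along that vector. Therefore $\varphi(\chi,0)$ has factor $\alpha$ for $K$ on all of $R^n$.

(iii) It matters that the equations in (2.4) are homogeneous. Place an affine copy of $K$ in the relative interior of the standard simplex in $R^{n+1}$. The convex hull of its sign changes is the ball of an absolute norm, and the hyperplane $\sum_i z_i=1$ cuts out exactly that copy. This hyperplane misses the origin, whereas each set in the intersections considered in [3] contains it.

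The following characterization is in the spirit of Yannakakis's theorem [29]. It is also related to the inner product estimation problem of [1].

**LEMMA 2.2.** *A body $K$ has an absolute reformulation of size $N$ and factor $\alpha$ if and only if there are maps $z:K\to R^N$ and $w:K^\circ\to R^N$ such that*

$$(2.5)\qquad z(u)^Tw(\chi)=u^T\chi,\qquad |z(u)|^T|w(\chi)|\le\alpha\qquad(u\in K,\ \chi\in K^\circ).$$

*If $w$ is the restriction of a linear map, the reformulation can be taken direct.*

*Proof.* Given a reformulation, use $K\subseteq K_\varphi$ to write $u=P^Tz(u)$ as in (2.4). Let $w(\chi)=P\chi+Qv$, where $v$ attains the minimum in (2.3). Then (2.5) follows from $Q^Tz(u)=0$ and (2.2).

Conversely, assume (2.5). Delete every coordinate in which $z$ or $w$ vanishes identically. Each remaining coordinate of $z$ is bounded, by (2.5), so

$$\|y\|=\sup_{u\in K}|z(u)|^T|y|$$

is an absolute norm. Consider the linear space

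$$L=\{(\chi,y):\ z(u)^Ty=u^T\chi\ \text{ for all }u\in K\}.$$

It contains $(\chi,w(\chi))$ for every $\chi\in K^\circ$, so it projects onto $R^n$. Hence $L=\{(\chi,P\chi+Qv)\}$ for suitable $P,Q$. Every $(\chi,y)\in L$ satisfies $\|y\|\ge\psi_K(\chi)$, while $\|w(\chi)\|\le\alpha$ on $K^\circ$. By homogeneity, (2.3) has factor $\alpha$. If $w$ is linear, the same two inequalities apply to $\varphi(\chi)=\|w(\chi)\|$. $\square$

Since (2.5) is symmetric in $K$ and $K^\circ$,

$$(2.6)\qquad \alpha(K,N)=\alpha(K^\circ,N).$$

**COROLLARY 2.3.** *Let $\mathcal A\subset R^n$ be finite. Suppose that every $u\in K$ is the mean of a random vector $\hat u\in\mathcal A$ satisfying $E|\hat u^T\chi|\le\alpha$ for all $\chi\in K^\circ$. Then $K$ has a direct reformulation of size $|\mathcal A|$ and factor $\alpha$.*

*Proof.* For $a\in\mathcal A$, take $z_a(u)=\Pr(\hat u=a)$ and $w_a(\chi)=a^T\chi$. $\square$

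## 3. Exact reformulation by an absolute norm

The $\ell_1$ and $\ell_\infty$ norms represent only polytopes exactly. Allowing all absolute norms removes every restriction on the shape of the body.

**THEOREM 3.1.** *Every body $K\subset R^n$ has an exact direct reformulation of size at most $7^n$.*

*Proof.* Measure distances in the norm whose unit ball is $K$. Let $\mathcal A$ be a maximal subset of $\frac32K$ with pairwise distances greater than $\frac12$. The sets $a+\frac14K$, $a\in\mathcal A$, are disjoint and lie in $\frac74K$, so $|\mathcal A|\le7^n$. By maximality, every point of $\frac32K$ is within distance $\frac12$ of $\mathcal A$.

Fix $u\in K$. We claim that

$$(3.1)\qquad u\in\operatorname{co}\bigl(\mathcal A\cap(u+K)\bigr).$$

Given $\chi$, choose $u'\in K$ with $u'^T\chi=\psi_K(\chi)$, and choose $a\in\mathcal A$ within distance $\frac12$ of $u+\frac12u'$. Then $a\in u+K$ and

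$$(a-u)^T\chi\ge\tfrac12\psi_K(\chi)-\tfrac12\psi_K(\chi)=0.$$

So no hyperplane strictly separates $u$ from $\mathcal A\cap(u+K)$, which proves (3.1).

Thus $u$ is the mean of a random vector $\hat u\in\mathcal A\cap(u+K)$. For $\chi\in K^\circ$, the variable $\hat u^T\chi$ has mean $t=u^T\chi\in[-1,1]$ and takes values in $[t-1,t+1]$. Bounding the absolute value function by its chord on this interval gives

$$E|\hat u^T\chi|\le\tfrac12|t-1|+\tfrac12|t+1|=1.$$

Corollary 2.3 completes the proof. $\square$

Equivalently, every $n$-dimensional real normed space embeds isometrically in a space with a 1-unconditional basis and dimension at most $7^n$. Taking linear images shows that every uncertainty set in [3, Theorem 6.7(i)] is also an uncertainty set of [10]. The difference between these two results is therefore one of size.

## 4. Reformulations without auxiliary variables

We use the following known results.

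**LEMMA 4.1.** (i) (Kashin [18].) *There is an absolute constant $\kappa>0$ such that, for every $n$, some $2n\times n$ matrix $U$ satisfies*

$$(4.1)\qquad U^TU=I,\qquad \|Uu\|_1\ge\kappa\sqrt{2n}\,\|u\|_2\quad(u\in R^n).$$

(ii) (Marcus, Spielman and Srivastava [21].) *For all integers $m\ge2$ and $r\ge3$, there is a sum $S$ of $r$ permutation matrices of order $m$ such that $\|Sy\|_2\le2\sqrt{r-1}\,\|y\|_2$ whenever $\sum_jy_j=0$.*

(iii) (Vaaler [28].) *Every $n$-dimensional central section of $[-1,1]^m$ has volume at least $2^n$.*

(iv) (Carl and Pajor [12], Gluskin [17].) *If $N\ge n$ and $a_1,\dots,a_N\in B$, then*

$$\operatorname{vol}\bigl(\operatorname{co}\{\pm a_1,\dots,\pm a_N\}\bigr)^{1/n}\le C\sqrt{\log(2N/n)}\,/\,n.$$

The next lemma rounds and samples the coefficients of a Kashin representation, a device used in distributed mean estimation [13]. Sampling along an expander keeps both the number of outcomes and the variance in every direction small.

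**LEMMA 4.2.** *For every integer $r\ge3$ there is a set $\mathcal A_r\subset R^n$ of at most $2n2^r$ points with the following property. Every $x\in B$ is the mean of a random vector $\hat x\in\mathcal A_r$ such that*

$$\operatorname{Var}(\hat x^T\chi)\le\frac{5\|\chi\|_2^2}{\kappa^2r}\qquad(\chi\in R^n).$$

*Proof.* Put $m=2n$. The support function of $U^T[-1,1]^m$ is $\|U\cdot\|_1$. By (4.1), we can therefore write $x=U^T\theta/(\kappa\sqrt m)$ with $\theta\in[-1,1]^m$. Write the matrix of Lemma 4.1(ii) as $(Sy)_j=\sum_{t=1}^ry_{\pi_t(j)}$, where the $\pi_t$ are permutations.

Choose $j$ uniformly from $\{1,\dots,m\}$. Given $j$, choose independent signs $\sigma_t$ with means $\theta_{\pi_t(j)}$, and set

$$\hat x=\frac{\sqrt m}{\kappa r}\sum_{t=1}^r\sigma_tU^Te_{\pi_t(j)}.$$

The outcomes lie in a set of at most $m2^r$ points that does not depend on $x$. Also $E\hat x=x$, since each $\pi_t(j)$ is uniform.

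Let $g=U\chi$, $y_l=\theta_lg_l$ and $\xi=\sum_t\sigma_tg_{\pi_t(j)}$. Then

$$E\operatorname{Var}(\xi\mid j)\le\frac rm\|g\|_2^2,\qquad E(\xi\mid j)=(Sy)_j.$$

Applying Lemma 4.1(ii) to $y$ minus its coordinate mean gives

$$\operatorname{Var}\bigl(E(\xi\mid j)\bigr)\le\frac{4r}m\|y\|_2^2\le\frac{4r}m\|g\|_2^2.$$

Hence $\operatorname{Var}\xi\le5r\|\chi\|_2^2/m$. Since $\hat x^T\chi=\sqrt m\,\xi/(\kappa r)$, the result follows. $\square$

**THEOREM 4.3.** *If $K$ has Euclidean distance at most $d$, then*

$$\alpha_0(K,N)^2\le1+\frac{Cd^2}{\log(2N/n)}.$$

*Proof.* Assume $B\subseteq K\subseteq dB$. If $N<16n$, use $\varphi(\chi)=d\|\chi\|_2$, which has factor $d$. Otherwise let $r=\lfloor\log_2(N/(2n))\rfloor$, so that $r\ge3$ and $2r\ge\log(2N/n)$. Given $u\in K$, apply Lemma 4.2 to $x=u/d$ and put $\hat u=d\hat x$. For $\chi\in K^\circ\subseteq B$,

$$\bigl(E|\hat u^T\chi|\bigr)^2\le(u^T\chi)^2+\operatorname{Var}(\hat u^T\chi)\le1+\frac{5d^2}{\kappa^2r}.$$

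Now apply Corollary 2.3. $\square$

For the matching lower bound, consider the polytope

$$(4.2)\qquad K_n=\{u:\|Uu\|_\infty\le1\},$$

with $U$ as in (4.1). Such sections of the cube are classical examples of spaces far from unconditional [16, 15]. The proof below combines the idea behind those examples with a volume estimate.

**THEOREM 4.4.** *For every $N\ge n$, we have $\alpha_0(K_n,N)\ge c\sqrt{n/\log(2N/n)}$.*

*Proof.* Let $\|P\chi\|$ have factor $\alpha$. Denote the rows of $P$ by $h_i^T$ and those of $U$ by $g_j^T$. Since $\psi_{K_n}(g_j)\le1$, we have $\|Pg_j\|\le\alpha$.

By (2.4), each $u\in K_n$ equals $\sum_iz_ih_i$ for some $z$ with $\|z\|_*\le1$. By (2.2), $\sum_i|z_i||h_i^Tg_j|\le\alpha$ for every $j$. Summing over $j$ and using (4.1), we obtain

$$\kappa\sqrt{2n}\sum_i|z_i|\,\|h_i\|_2\le\sum_i|z_i|\,\|Uh_i\|_1\le2n\alpha.$$

Therefore

$$K_n\subseteq\frac{\alpha\sqrt{2n}}{\kappa}\operatorname{co}\{\pm h_i/\|h_i\|_2:\ h_i\ne0\}.$$

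Since $U$ is an isometry, parts (iii) and (iv) of Lemma 4.1 give $2\le C\alpha\sqrt{\log(2N/n)/n}$. $\square$

Together with John's theorem, the last two results determine the worst case.

**COROLLARY 4.5.** *Up to absolute constant factors, the supremum of $\alpha_0(K,N)$ over bodies $K\subset R^n$ equals $\max\{1,\sqrt{n/\log(2N/n)}\}$.*

*Remark 4.1.* (i) Symmetric polytopes with $2N$ vertices give direct reformulations of size $N$. Barvinok's approximation by such polytopes [4] yields an upper bound of this kind with an additional logarithmic factor under the square root.

(ii) We have $\psi_{K_n}(\chi)=\min\{\|y\|_1:U^Ty=\chi\}$, so $\alpha(K_n,2n)=1$. Auxiliary variables can thus reduce the size exponentially, and a different argument is needed when they are allowed.

## 5. Reformulations with auxiliary variables

Give $\Sigma=\{-1,1\}^n$ the uniform probability measure. Each function $f$ on $\Sigma$ has a unique expansion $f(x)=\sum_Jf_J\prod_{j\in J}x_j$. For complex $\omega$, put

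$$T_\omega f(x)=\sum_J\omega^{|J|}f_J\prod_{j\in J}x_j.$$

We apply $T_\omega$ to vector-valued functions coordinatewise.

**LEMMA 5.1.** (Beckner [6].) *Let $1<p\le2$, $1/p+1/q=1$ and $\omega=\mathrm i\sqrt{p-1}$, where $\mathrm i^2=-1$. Then $\|T_\omega f\|_{L_q}\le\|f\|_{L_p}$ for every function $f$ on $\Sigma$.*

Our first step shows that, on most of $\Sigma$, the absolute norm can be replaced by a single box.

**LEMMA 5.2.** *Let $\varphi$ be a norm on $R^n$ of the form (2.3), and let $\mu$ be its mean on $\Sigma$. There is a vector $\beta\in R^N$ with positive coordinates such that*

$$\|\beta\|\le22\mu\sqrt{\log N}$$

*and such that $|Px+Qv|\le\beta$ is solvable in $v$ for more than half of the points $x\in\Sigma$.*

*Proof.* For $y\in\Sigma$, choose a minimizer $v(y)$ in (2.3) and put $w(y)=Py+Qv(y)$. Since $e_j=E(y_jy)$, convexity gives $\varphi(e_j)\le\mu$. Hence $\|w(y)\|\le n\mu$ on $\Sigma$. Define

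$$\delta_i=E|w_i(y)|+\frac{\mu}{N\|e_i\|},\qquad i=1,\dots,N.$$

The norm is absolute, so $\|\,E|w(y)|\,\|\le E\|w(y)\|=\mu$, and therefore $\|\delta\|\le2\mu$. By monotonicity,

$$|w_i(y)|\le\frac{n\mu}{\|e_i\|}\le N^2\delta_i.$$

Let $q=4\log N>2$ and $p=q/(q-1)$. Then $E|w_i|^p\le(N^2\delta_i)^{p-1}\delta_i$, so $\|w_i\|_{L_p}\le N^{2/q}\delta_i=\sqrt e\,\delta_i$. We record that

$$(5.1)\qquad \|\delta\|\le2\mu,\qquad \|w_i\|_{L_p}\le2\delta_i\quad(i=1,\dots,N).$$

Put $\rho=\sqrt{p-1}=(q-1)^{-1/2}$ and $\omega=\mathrm i\rho$. By Lemma 5.1 and Markov's inequality,

$$\Pr\bigl(|T_\omega w_i(x)|>2e\delta_i\bigr)\le e^{-q}=N^{-4}.$$

Thus $|T_\omega w(x)|\le2e\delta$ on a set of measure at least $1-N^{-3}>\frac12$.

The map $y\mapsto Py$ is linear, so

$$T_\omega w(x)=\mathrm i\rho\,Px+Q\,T_\omega v(x).$$

Take imaginary parts and divide by $\rho$. On the set just found, the real vector $v'=\rho^{-1}\operatorname{Im}T_\omega v(x)$ satisfies

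$$|Px+Qv'|\le\beta:=2e\sqrt q\,\delta.$$

Finally, $\|\beta\|\le8e\mu\sqrt{\log N}\le22\mu\sqrt{\log N}$. $\square$

The system $|Px+Qv|\le\beta$ does not involve the norm, and it has only $O(N^2)$ essential parameters. We can therefore find one small set that serves all such systems. The use of rounding followed by counting is modeled on [26, 20].

**LEMMA 5.3.** *There is a set $X\subseteq\Sigma$ with $|X|\le6N^3$, depending only on $n$ and $N$, with the following property. Let $P,Q$ have $N$ rows, and let $\beta$ have positive coordinates. If $|Px+Qv|\le\beta$ is solvable for more than half of the points $x\in\Sigma$, then $|Px+Qv|\le2\beta$ is solvable for some $x\in X$.*

*Proof.* Scale the rows so that all $\beta_i=1$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the range of $Q$, and put $D=\Pi P$. Then

$$(5.2)\qquad \|Px+Qv\|_\infty\le t\ \text{ for some }v\quad\Longleftrightarrow\quad Dx\in\Pi[-t,t]^N.$$

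Let $G\subseteq\Sigma$ be the set on which this holds with $t=1$. Since $G$ has measure greater than $\frac12$, for each $j$ it contains two points that differ only in coordinate $j$. Subtracting their representations gives $\|De_j\|_2\le\sqrt N$. In particular, all entries of $D$ and $\Pi$ lie in $[-N,N]$.

Round these entries toward zero to multiples of $1/(4N)$, obtaining $\widetilde D$ and $\widetilde\Pi$. For $x\in\Sigma$ and $y\in[-1,1]^N$, rounding changes each coordinate of $Dx-\Pi y$ by at most $(n+N)/(4N)\le\frac12$. Hence $G$ is contained in

$$\widetilde G=\{x\in\Sigma:\ \|\widetilde Dx-\widetilde\Pi y\|_\infty\le\tfrac12\ \text{ for some }y\in[-1,1]^N\}.$$

Conversely, let $x\in\widetilde G$ with witness $y$. The vector $y'=Dx-\Pi y$ satisfies $\|y'\|_\infty\le1$ and $\Pi y'=y'$. Thus $Dx=\Pi(y+y')$, and (5.2) holds with $t=2$.

It remains to find a set $X$ meeting every $\widetilde G$ that arises in this way. The number of rounded pairs is at most $(9N^2)^{2N^2}\le2^{6N^3}$. Each $\widetilde G$ has measure greater than $\frac12$, so $6N^3$ independent uniform points all miss it with probability less than $2^{-6N^3}$. A union bound gives the required $X$. $\square$

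We can now prove the main result.

**THEOREM 5.4.** *Let $N\ge n\ge3$ and $1\le d\le\sqrt n$. There is a body $K\subset R^n$ of Euclidean distance at most $d$ such that*

$$\alpha(K,N)\ge\frac1{220}\min\left\{\frac d{\sqrt{\log N}},\ \frac{\sqrt n}{\log N}\right\}.$$

*In particular, for each such $n$ and $N$ some body has $\alpha(K,N)\ge\sqrt n/(220\log N)$.*

*Proof.* Take $X$ from Lemma 5.3, and let

$$K=\operatorname{co}\left(X\cup(-X)\cup\frac{\sqrt n}dB\right).$$

This body lies between $(\sqrt n/d)B$ and $\sqrt nB$.

For $x\in\Sigma$ and uniform $y\in\Sigma$, we have $Ee^{\lambda x^Ty}\le e^{\lambda^2n/2}$. The standard maximal inequality therefore gives

$$E\max_{x\in X}|x^Ty|\le\sqrt{2n\log(12N^3)}\le4\sqrt{n\log N}.$$

Let $\varphi$ have size $N$ and factor $\alpha$ for $K$. Its mean on $\Sigma$ satisfies

$$\mu\le\alpha E\psi_K(y)\le\alpha\left(\frac nd+4\sqrt{n\log N}\right).$$

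By Lemmas 5.2 and 5.3 and monotonicity of the norm, some $x\in X$ has $\varphi(x)\le2\|\beta\|\le44\mu\sqrt{\log N}$. But $x\in K$, so $\varphi(x)\ge\psi_K(x)\ge x^Tx=n$. Combining these inequalities yields

$$1\le44\alpha\left(\frac{\sqrt{\log N}}d+\frac{4\log N}{\sqrt n}\right),$$

which proves the first assertion. The second is the case $d=\sqrt n$. $\square$

Thus, for fixed $\alpha\ge1$ and large $n$, some body in $R^n$ requires size at least $\exp(c\sqrt n/\alpha)$ for factor $\alpha$. Comparing with Theorem 4.3 shows that the bound is sharp in the following range. There, auxiliary variables improve the worst case by at most a constant factor.

**COROLLARY 5.5.** *Let $N\ge n^2$ and $1\le d\le\sqrt{n/\log N}$. Over bodies in $R^n$ of Euclidean distance at most $d$, the suprema of $\alpha(K,N)$ and $\alpha_0(K,N)$ both equal $\max\{1,d/\sqrt{\log N}\}$, up to absolute constant factors.*

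We next show that, for factors greater than one, Theorem 5.4 cannot be strengthened to a fully exponential bound. We need the estimate of Figiel, Tomczak-Jaegermann and Pisier, and Sudakov's inequality.

**LEMMA 5.6.** (See [25, Chapters 2, 3 and 5].) *Let $g$ be a standard Gaussian vector in $R^n$.*

(i) *Every body has an invertible linear image $K$ with $E\psi_K(g)\,E\psi_{K^\circ}(g)\le Cn\log n$.*

(ii) *For $t>0$, every body $K$ is covered by at most $\exp(C(E\psi_K(g)/t)^2)$ Euclidean balls of radius $t$ with centers in $K$.*

**THEOREM 5.7.** *For every body $K\subset R^n$ and every $N\ge n$,*

$$\alpha(K,N)^2\le1+\frac{C(n\log n)^2}{\log^3(2N/n)}.$$

*Hence, for $0<\varepsilon\le1$, factor $1+\varepsilon$ is attainable with size at most $\exp(C\varepsilon^{-1/3}(n\log n)^{2/3})$.*

*Proof.* If $N<2^{15}n$, John's theorem suffices. Otherwise put $r=\lfloor\frac14\log_2(N/(8n))\rfloor$, so that $r\ge3$ and $7r\ge\log(2N/n)$.

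Position $K$ as in Lemma 5.6(i). By part (ii), there are sets $S\subset K$ and $S'\subset K^\circ$, each of at most $2^r$ points, and radii $t,t'>0$ such that

$$K\subseteq S+tB,\qquad K^\circ\subseteq S'+t'B,\qquad tt'\le\frac{Cn\log n}{r}.$$

Fix nearest points $s(u)\in S$ and $s'(\chi)\in S'$. Let $p_u$ be the distribution on $\mathcal A_r$ that Lemma 4.2 assigns to $(u-s(u))/t$. Let $\Gamma$ be the set of multiples of $2^{-r}$ in $[-1,1]$. For $s'\in S'$, let $q_{u,s'}$ be the distribution on two adjacent points of $\Gamma$ with mean $u^Ts'$.

Index coordinates by $(s,a,s',\tau)\in S\times\mathcal A_r\times S'\times\Gamma$. There are at most $8n2^{4r}\le N$ of them. Define

$$z_{s,a,s',\tau}(u)=\mathbf 1_{\{s=s(u)\}}\,p_u(a)\,q_{u,s'}(\tau),$$

$$w_{s,a,s',\tau}(\chi)=\mathbf 1_{\{s'=s'(\chi)\}}\bigl(\tau+(s+ta)^T(\chi-s')\bigr).$$

Fix $u\in K$ and $\chi\in K^\circ$, and put $s=s(u)$, $s'=s'(\chi)$. Draw $a$ and $\tau$ independently from $p_u$ and $q_{u,s'}$, and let $\xi=\tau+(s+ta)^T(\chi-s')$. Then

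$$z(u)^Tw(\chi)=E\xi=u^Ts'+u^T(\chi-s')=u^T\chi,$$

and $|z(u)|^T|w(\chi)|=E|\xi|\le\sqrt{1+\operatorname{Var}\xi}$. By Lemma 4.2,

$$\operatorname{Var}\xi\le4^{-r}+\frac{5(tt')^2}{\kappa^2r}\le\frac{C(n\log n)^2}{r^3}.$$

Lemma 2.2 gives the result. $\square$

## 6. Special cases

We illustrate the bounds with two familiar kinds of uncertainty set.

### 6.1. Intersections of ellipsoids

Suppose that $K=\{u:\|D_ju\|_2\le1,\ j=1,\dots,\ell\}$ is bounded; the matrices $D_j$ may be singular. The ellipsoid $\mathcal E=\{u:\sum_j\|D_ju\|_2^2\le1\}$ satisfies $\mathcal E\subseteq K\subseteq\sqrt\ell\,\mathcal E$. Theorem 4.3 therefore gives the following.

**COROLLARY 6.1.** *For $0<\varepsilon\le1$, this body has a direct reformulation with factor $1+\varepsilon$ and size at most $n\exp(C\ell/\varepsilon)$.*

For fixed $\ell$ and $\varepsilon$, auxiliary variables can thus be removed at linear cost. The exponential dependence on $\ell$ cannot be avoided, because the body (4.2) has this form with $\ell=2n$.

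### 6.2. Spectral norm uncertainty

The body in Theorem 5.4 comes from a probabilistic argument. A weaker bound, still superpolynomial, holds for an explicit body. Identify $R^n$, where $n=m^2$, with the space of $m\times m$ matrices. Here $\chi$ ranges over all matrices, as in a linear constraint on a matrix variable.

**THEOREM 6.2.** *Let $K$ be the unit ball of the spectral norm or of the nuclear norm on $m\times m$ matrices, where $m\ge2$. For $N\ge m^2$,*

$$\alpha(K,N)\ge\frac{c\sqrt m}{(\log N)^{3/2}}.$$

*Proof.* By (2.6), we may assume that $\psi_K$ is the spectral norm. A random sign matrix has expected spectral norm at most $C\sqrt m$. Hence a reformulation with factor $\alpha$ has $\mu\le C\alpha\sqrt m$.

Use the notation of the proof of Lemma 5.2. We apply Bonami's inequality [22, Theorem 9.21]: a polynomial $f$ of degree $k$ in independent uniform signs satisfies $\|f\|_{L_q}\le q^{k/2}\|f\|_{L_2}$.

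Put $h_i=E(w_i(y)y)$. By Hölder's inequality and (5.1),

$$\|h_i\|_2^2=E\bigl(w_i(y)\,h_i^Ty\bigr)\le2\delta_i\sqrt q\,\|h_i\|_2,$$

so $\|h_i\|_2\le2\sqrt q\,\delta_i$. Since $E((y^Tx)y)=x$, we also have

$$h_i^Tx=(Px+Qv')_i,\qquad\text{where } v'=E\bigl((y^Tx)v(y)\bigr).$$

Now take $x=\sigma\otimes\sigma'$, where $\sigma,\sigma'\in\{-1,1\}^m$ are independent and uniform. Then $h_i^Tx$ has degree two and $L_2$ norm $\|h_i\|_2$, so its $L_q$ norm is at most $2q^{3/2}\delta_i$. By Markov's inequality and a union bound, some such $x$ satisfies $|Px+Qv'|\le2eq^{3/2}\delta$. This matrix has spectral norm $m$. Therefore

$$m\le\varphi(x)\le4eq^{3/2}\mu\le C\alpha\sqrt m\,(\log N)^{3/2}.\qquad\square$$

For a fixed factor the size must be $\exp(\Omega(m^{1/3}))$, although (2.1) has an exact semidefinite formulation with one block of order $2m$. Hypercontractivity gives the same cube root in the communication bound of Klartag and Regev [19] and in Fawzi's bound for polyhedral approximations [14]. The proof above adapts that idea to arbitrary absolute norms.

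## 7. Conclusion

The passage from absolute to general norms in [3, Theorem 6.7(i)] adds no new uncertainty sets, but it can shorten their descriptions exponentially. Without auxiliary variables, we have determined the worst-case trade-off between size and approximation factor up to constants. With auxiliary variables and homogeneous equations, absolute norms of polynomial dimension still lose a factor of order at least $\sqrt n/\log n$ in the worst case.

Two gaps remain in the wider model. For a fixed factor greater than one, the logarithm of the worst-case size lies between orders $\sqrt n$ and $(n\log n)^{2/3}$. For exact reformulations, we know only that it lies between orders $\sqrt n$ and $n$.

## REFERENCES

[1] A. Andoni, J. Błasiok and A. Filtser, Communication complexity of inner product in symmetric normed spaces, arXiv:2211.13473, 2022.

[2] A. Andoni, H. L. Nguyen, A. Nikolov, I. Razenshteyn and E. Waingarten, Approximate near neighbors for general symmetric norms, arXiv:1611.06222, 2016.

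[3] I. Averbakh and Y.-B. Zhao, Explicit reformulations for robust optimization problems with general uncertainty sets, *SIAM J. Optim.*, 18 (2007), pp. 1436-1466.

[4] A. Barvinok, Thrifty approximations of convex bodies by polytopes, *Int. Math. Res. Not.*, (2014), pp. 4341-4356.

[5] F. L. Bauer, J. Stoer and C. Witzgall, Absolute and monotonic norms, *Numer. Math.*, 3 (1961), pp. 257-264.

[6] W. Beckner, Inequalities in Fourier analysis, *Ann. of Math.*, 102 (1975), pp. 159-182.

[7] A. Ben-Tal, D. den Hertog and J.-P. Vial, Deriving robust counterparts of nonlinear uncertain inequalities, *Math. Program.*, 149 (2015), pp. 265-299.

[8] A. Ben-Tal and A. Nemirovski, Robust solutions of uncertain linear programs, *Oper. Res. Lett.*, 25 (1999), pp. 1-13.

[9] D. Bertsimas, D. Pachamanova and M. Sim, Robust linear optimization under general norms, *Oper. Res. Lett.*, 32 (2004), pp. 510-516.

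[10] D. Bertsimas and M. Sim, Tractable approximations to robust conic optimization problems, *Math. Program.*, 107 (2006), pp. 5-36.

[11] J. Bourgain, On martingales transforms in finite dimensional lattices with an appendix on the K-convexity constant, *Math. Nachr.*, 119 (1984), pp. 41-53.

[12] B. Carl and A. Pajor, Gelfand numbers of operators with values in a Hilbert space, *Invent. Math.*, 94 (1988), pp. 479-504.

[13] W.-N. Chen, P. Kairouz and A. Özgür, Breaking the communication-privacy-accuracy trilemma, in *Advances in Neural Information Processing Systems 33*, 2020.

[14] H. Fawzi, On polyhedral approximations of the positive semidefinite cone, *Math. Oper. Res.*, 46 (2021), pp. 1479-1489.

[15] T. Figiel and W. B. Johnson, Large subspaces of $\ell_\infty^n$ and estimates of the Gordon-Lewis constant, *Israel J. Math.*, 37 (1980), pp. 92-112.

[16] T. Figiel, S. Kwapień and A. Pełczyński, Sharp estimates for the constants of local unconditional structure of Minkowski spaces, *Bull. Acad. Polon. Sci.*, 25 (1977), pp. 1221-1226.

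[17] E. D. Gluskin, Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces, *Math. USSR-Sb.*, 64 (1989), pp. 85-96.

[18] B. S. Kashin, The widths of certain finite-dimensional sets and classes of smooth functions, *Izv. Akad. Nauk SSSR Ser. Mat.*, 41 (1977), pp. 334-351.

[19] B. Klartag and O. Regev, Quantum one-way communication can be exponentially stronger than classical communication, in *Proc. 43rd ACM Symposium on Theory of Computing*, 2011, pp. 31-40.

[20] A. E. Litvak, M. Rudelson and N. Tomczak-Jaegermann, On approximation by projections of polytopes with few facets, *Israel J. Math.*, 203 (2014), pp. 141-160.

[21] A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families IV: Bipartite Ramanujan graphs of all sizes, *SIAM J. Comput.*, 47 (2018), pp. 2488-2509.

[22] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

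[23] N. Pelleriti and S. Pokutta, Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, arXiv:2612.35578, 2026.

[24] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980-1981*, Exp. 5, École Polytechnique, 1981.

[25] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[26] T. Rothvoß, Some 0/1 polytopes need exponential size extended formulations, *Math. Program.*, 142 (2013), pp. 255-268.

[27] M. Rudelson, On the complexity of the set of unconditional convex bodies, *Discrete Comput. Geom.*, 55 (2016), pp. 185-202.

[28] J. D. Vaaler, A geometric inequality with applications to linear forms, *Pacific J. Math.*, 83 (1979), pp. 543-553.

[29] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, *J. Comput. System Sci.*, 43 (1991), pp. 441-466.
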